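# A SHORT CONVERGENCE PROOF FOR NONCONVEX DISTRIBUTED SGD IN THE PRESENCE OF BYZANTINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the method of Bulusu, Khanduri, Sharma and Varshney for minimizing a smooth nonconvex function with $w$ nodes, at most an $\alpha$-fraction of which are Byzantine. Their main theorem, published without proof, gives an explicit bound of order $\tilde O(1/\sqrt{wT}+\alpha/\sqrt T)$ on the mean squared gradient norm after $T$ iterations. As printed, the theorem is false: one unscreened message can move the iterate arbitrarily far, and the step size $\eta$ is unrestricted. We prove the bound, with its original constants, for all $\eta\le 1/L$, where $L$ is the smoothness constant, once messages are either clipped or filtered before use. This range of $\eta$ is sharp. The proof rests on a telescoping identity for the average score of the surviving nodes and one scalar tail bound.

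***Index Terms*—** Byzantines, Stochastic gradient descent, Distributed optimization, Nonconvex optimization

## 1. INTRODUCTION

In distributed stochastic gradient descent (SGD), a fusion center (FC) averages the gradients reported by many nodes. A single Byzantine node can make this average arbitrary. Bulusu et al. [1] proposed a defense in which the FC draws a stochastic gradient of its own. It scores each node by a running sum of inner products with this gradient, and permanently removes nodes whose score or message is far from the median.

The difficulty in analyzing this rule is that the scores are unweighted sums, while the update divides by the number of surviving nodes. That number is random, and the Byzantines can influence it by choosing when to be caught. We avoid the difficulty by following only the *average* score of the survivors. The accumulated bias then equals the sum of the jumps that removals cause in this average, and there can be few removals.

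**Related Work:** The proof of [1, Theorem 4.1] is omitted there, and we know of no published one. The closest analyses concern other algorithms. The median filters originate in [2], which treats convex objectives, filters before updating, and divides by the fixed number $w$. Its proof uses three families of concentration events. In [3], the same rate is reached for nonconvex objectives without a trusted gradient. There, the varying weights are built into the scores, and the analysis uses time windows, vector concentration and second-order smoothness. A variance-reduced method with a similar fallback rule is analyzed in [4], and momentum methods in [5, 6, 7, 8].

Several of our ingredients are standard. The descent argument is that of [9], and the use of concentration to keep the normal nodes comes from [1, 2]. Comparing the aggregate with the mean of the normal nodes is common in robust aggregation [5, 6, 8], where [6] bounds the difference by a diameter. Norm clipping is also a known defense [10].

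**Contributions:**

- We prove the bound of [1] through the identity (8) below. Concentration is used only to show that normal nodes survive. No vector martingales, time windows or estimates for individual Byzantine nodes are needed.
- We use only one of the three conditions that [1] imposes on its confidence parameter $\delta$.
- We show by counterexamples that the printed statement needs both corrections, and we cover both ways of screening the messages.

### 1.1. Outline and Notations

Section 2 gives the model and Section 3 the algorithm. Section 4 proves the theorem and then justifies the corrections. Section 5 concludes.

**Notation:** We write $[w]=\{1,\dots,w\}$ and use $\|\cdot\|$ for the Euclidean norm. The mean of a family $(y_i)$ over a nonempty set $S$ is $\bar y(S)$. Logarithms are natural, and $\sum_t$ runs over $0\le t<T$.

## 2. SYSTEM MODEL

There are $w$ nodes. A fixed, unknown set $g\subseteq[w]$ of them is normal, where $|g|\ge(1-\alpha)w$ and $0\le\alpha<1/2$.

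**Problem Formulation:** The objective $f=\mathbb E_{s\sim\mathfrak D}[f_s]$ on $\mathbb R^d$ has a minimizer $x_*$, and we put $\Delta=f(x_0)-f(x_*)$. As in [1], $L$-smoothness means

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2\quad\text{for all }x,y. \tag{1}$$

The stochastic gradients are unbiased and satisfy

$$\|\nabla f_s(x)\|\le M,\qquad \|\nabla f_s(x)-\nabla f(x)\|\le v. \tag{2}$$

In iteration $t$, each normal node $i$ sends $\nabla_{i,t}=\nabla f_s(x_t)$ for a fresh independent sample $s$. The Byzantines send arbitrary vectors. They may collude, and they may know the entire past and the current normal messages. The FC then draws its own gradient $\nabla_{0,t}$ from a fresh independent sample. We write $h_t=\nabla f(x_t)$.

## 3. NONCONVEX BYZANTINE SGD

Algorithm 1 is the algorithm of [1] with Step 2 added.

---

**Algorithm 1**

Given $x_0$, $\eta$, $T$ and $0<\mu\le1$, set $\delta=\mu/\sqrt T$, $\mathfrak T=2M^2\sqrt{2T\log(2wT/\delta)}$, $g_0=[w]$ and $A_{i,-1}=0$. For $t=0,\dots,T-1$:

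1. Broadcast $x_t$ and receive $\nabla_{i,t}$ for $i\in[w]$.
2. Rescale to norm $M$ any message whose norm exceeds $M$.
3. Set $x_{t+1}=x_t-\eta\,\bar\nabla_t(g_t)$.
4. Choose a message $\nabla_{\mathrm{med},t}$ that is within $2v$ of more than $w/2$ of the messages.
5. Draw $\nabla_{0,t}$ and set $A_{i,t}=A_{i,t-1}+\langle\nabla_{0,t},\nabla_{i,t}\rangle$ for $i\in[w]$. Let $A_{\mathrm{med},t}$ be the median of these scores.
6. Let $g_{t+1}$ consist of the $i\in g_t$ that pass both the *score test* $|A_{i,t}-A_{\mathrm{med},t}|\le2\mathfrak T$ and the *distance test* $\|\nabla_{i,t}-\nabla_{\mathrm{med},t}\|\le4v$.
7. If $|g_{t+1}|<(1-\alpha)w$, redo Step 6 with $4M^2T$ in place of $2\mathfrak T$.

Output a uniformly random one of $x_1,\dots,x_T$.

---

**Iterate Update Rule:** Step 3 uses the current messages before they are tested, which is why Step 2 is needed. Step 2 never changes a normal message and places no assumption on the adversary.

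**Byzantine Filtering Rule:** The only result we quote is the Azuma–Hoeffding inequality [11, 12]. If $Y_0=0,Y_1,\dots,Y_T$ is a real martingale with $|Y_k-Y_{k-1}|\le c$, then for $\lambda>0$,

$$\mathbb P\big[\max_k|Y_k|\ge\lambda\big]\le2e^{-\lambda^2/(2Tc^2)}. \tag{3}$$

This maximal form is the usual one applied to the martingale stopped when $|Y_k|$ first reaches $\lambda$.

**Lemma 3.1.** *(a) Step 4 is always possible, normal nodes always pass the distance test, and $g_t$ is never empty. If $\alpha w<1$, then $g_t=g$ for all $t$.*

*(b) There is an event $\mathcal E$ of probability at least $1-\delta/T$ on which $g\subseteq g_t$ for all $t$ and Step 7 is never triggered.*

*Proof.* (a) The normal messages form a majority and are pairwise within $2v$, so each qualifies in Step 4. Since two majorities intersect, any qualifying message is within $2v$ of some normal message, and hence within $4v$ of all of them.

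The median score lies between two normal scores, and normal scores lie in $[-M^2T,M^2T]$. So Step 7, when triggered, keeps every normal member of $g_t$. When it is not triggered, $|g_{t+1}|\ge(1-\alpha)w>\alpha w$. By induction, every $g_t$ contains a normal node. If $\alpha w<1$, all nodes are normal and any removal triggers Step 7, which undoes it.

(b) For $i\in g$, the process $A_{i,t}-\sum_{k\le t}\|h_k\|^2$ is a martingale with increments bounded by $2M^2$. Let $\mathcal E$ be the event that all these processes stay in $[-\mathfrak T,\mathfrak T]$. By (3), it fails with probability at most $w\cdot\delta/(wT)$. On $\mathcal E$, the normal scores are within $2\mathfrak T$ of each other, and therefore of the median. Thus every normal node passes Step 6. □

We also use the fact that removing a few points moves a mean only slightly. For $\emptyset\ne S'\subseteq S$,

$$\|\bar y(S)-\bar y(S')\|\le\Big(1-\frac{|S'|}{|S|}\Big)\max_{i,j\in S}\|y_i-y_j\|. \tag{4}$$

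Indeed, if $S'\ne S$, the difference equals $(1-|S'|/|S|)\,(\bar y(S\setminus S')-\bar y(S'))$.

## 4. CONVERGENCE GUARANTEES

The following bound is inequality (12) of [1], with the same constants.

**Theorem 4.1.** *Let $0<\eta\le1/L$ and $\delta\le1/(25w)$. For every Byzantine strategy, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{32\alpha M^2\sqrt{2\log(2wT^{3/2}/\mu)}}{(1-\alpha)\sqrt T}+\frac{8v^2L\eta}{(1-\alpha)^2}\Big(\frac2w+25\alpha^2\Big). \tag{5}$$

*Proof.* Put $\theta=L\eta\le1$ and $\beta=\alpha/(1-\alpha)$. The middle term of (5) is $16\beta\mathfrak T/T$, and $\mathfrak T\ge2M^2\sqrt{2\log50}>5M^2$.

*Descent.* Let $e_t=\bar\nabla_t(g_t)-h_t$. Substituting $x_{t+1}=x_t-\eta(h_t+e_t)$ into (1) gives

$$(2-\theta)\|h_t\|^2\le\tfrac2\eta\big(f(x_t)-f(x_{t+1})\big)-2(1-\theta)\langle h_t,e_t\rangle+\theta\|e_t\|^2. \tag{6}$$

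Split $e_t=n_t+b_t$ into noise and bias:

$$n_t=\bar\nabla_t(g)-h_t,\qquad b_t=\bar\nabla_t(g_t)-\bar\nabla_t(g).$$

Given the past, $n_t$ has mean zero and second moment at most $v^2/|g|\le2v^2/w$. The bias is determined before $\nabla_{0,t}$ is drawn, so $\mathbb E\langle h_t,e_t\rangle=\mathbb E\langle\nabla_{0,t},b_t\rangle$. Also, $\|e_t\|^2\le3\|n_t\|^2+\frac32\|b_t\|^2$.

Append an exact gradient step from $x_T$, so that (6) also holds for $t=T$ with $e_T=0$. Summing (6) yields

$$\sum_{t=0}^T\mathbb E\|h_t\|^2\le\frac{2\Delta}\eta+\frac{6\theta v^2T}w+\mathbb EW,\qquad W=2\Big|\sum_t\langle\nabla_{0,t},b_t\rangle\Big|+\frac{3\theta}2\sum_t\|b_t\|^2. \tag{7}$$

If $\alpha w<1$, then $W=0$ by Lemma 3.1(a), and we are done. So assume $\alpha w\ge1$, which gives $\delta\le\beta/25$.

*The bias on $\mathcal E$.* The set $g_T$ does not affect the iterates, so redefine it to be $g$. Then $[w]=g_0\supseteq\dots\supseteq g_T=g$, and the removed fractions $\rho_t=1-|g_{t+1}|/|g_t|$ satisfy

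$$\sum_t\rho_t\le\frac{w-|g|}{|g|}\le\beta.$$

For every nonempty $S$, Step 5 gives $\langle\nabla_{0,t},\bar\nabla_t(S)\rangle=\bar A_t(S)-\bar A_{t-1}(S)$. Hence

$$\sum_t\langle\nabla_{0,t},b_t\rangle=\sum_t\big(\bar A_t(g_t)-\bar A_{t-1}(g_t)\big)-\bar A_{T-1}(g)=\sum_t\big(\bar A_t(g_t)-\bar A_t(g_{t+1})\big). \tag{8}$$

The nodes of $g_t$ passed the previous score test (for $t=0$, their previous scores are all zero). Their current scores therefore differ by at most $4\mathfrak T+2M^2$. By (4), the sum (8) is at most $\beta(4\mathfrak T+2M^2)$ in absolute value.

The messages of iteration $t$ differ by at most $2M$ on $g_t$. On $g_{t+1}$ they differ by at most $8v$, by the distance test. Applying (4) to $g_t\supseteq g_{t+1}$ and to $g_{t+1}\supseteq g$ gives $\|b_t\|\le2M\rho_t+8\alpha v$. Thus $\frac32\|b_t\|^2\le12M^2\rho_t+192\alpha^2v^2$, and on $\mathcal E$,

$$W\le\beta(8\mathfrak T+16M^2)+192\,\theta\alpha^2v^2T.$$

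*The bias off $\mathcal E$.* We always have $\|b_t\|\le2M$, so $W\le10M^2T$. The complement of $\mathcal E$ thus contributes at most $10M^2\delta\le\beta M^2$ to $\mathbb EW$. Since $17M^2\le4\mathfrak T$, (7) becomes

$$\sum_{t=0}^T\mathbb E\|h_t\|^2\le\frac{2\Delta}\eta+12\beta\mathfrak T+\theta v^2T\Big(\frac6w+192\alpha^2\Big).$$

After division by $T$, each term is at most the corresponding term of (5). □

The rate (13) of [1] follows with the step size proposed there.

**Corollary.** *Let $\Delta,v>0$ and $\delta\le1/(25w)$. Put $Q=1/w+25\alpha^2$, $\xi=\frac{1-\alpha}{2v}\sqrt{\Delta/(LQ)}$ and $\eta=\xi/\sqrt T$. For $T\ge L^2\xi^2$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\tilde O\Big(\frac1{\sqrt{wT}}+\frac\alpha{\sqrt T}\Big),$$

*where $\tilde O$ hides $L,M,v,\Delta$ and the logarithm in (5). For $\alpha=0$, the bound is $O(1/\sqrt{wT})$.*

*Proof.* Here $\eta\le1/L$. The first and last terms of (5) sum to at most $24v\sqrt{L\Delta Q/T}$, and $\sqrt Q\le1/\sqrt w+5\alpha$. □

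### 4.1. Necessity of the Corrections

The proof of the main result is complete. We now show that the statement in [1] cannot be kept verbatim.

**Proposition 4.2.** *Inequality (5) can fail under all the hypotheses of [1, Theorem 4.1]:*

*(a) without Step 2, even when $\eta\le1/L$;*

*(b) for any given $\eta>1/L$, even when $\alpha=0$.*

*Proof.* In both examples $d=M=\mu=1$ and the stochastic gradients are exact. The conditions of [1] on $\delta$ are

$$\frac{2wT}\delta\ge\exp\frac{T\delta^2}{(1-\delta)^2},\qquad\delta\le\frac1{25w},\qquad\delta\le\frac{Lv\sqrt Q}{3M^2}.$$

For fixed $w$, $L$ and $v>0$, they hold for all large $T$.

(a) Take $f(x)=\sqrt{1+x^2}$, $x_0=L=v=1$, $w=3$, $\alpha=1/3$ and $\eta=\xi/\sqrt T$. Since $g_0=[w]$, the Byzantine node can choose its first message so that $x_1=1+\eta T$. Afterwards it sends true gradients. Each later step has length at most $\eta$, so $x_t\ge1$ for all $t\le T$. The left side of (5) is at least $1/2$, while the right side tends to zero.

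(b) Take $w=1$, $x_0=0$ and $0<a<\min\{1,L\eta-1\}$. On each interval $[k\eta,(k+1)\eta]$ with $0\le k<T$, let $f'$ rise from $-1$ to $a$ with slope $L$ and then return linearly to $-1$. Set $f'(x)=-1$ for $x\le0$, and $f'(x)=\min\{0,-1+L(x-\eta T)\}$ for $x\ge\eta T$.

Then $f$ has a minimizer, and (1) holds because $f'$ is continuous with slopes at most $L$. The iterates are $x_t=t\eta$, so the left side of (5) equals $1$. The mean of $f'$ on each interval is $-(1-a)/2$, so $\Delta\le\eta T(1-a)/2+\eta$. The right side of (5) is therefore at most $1-a+2/T+16v^2L\eta$. This is less than $1$ for small $v$ and large $T$. □

If $\eta>2/L$, taking also $a\le L\eta/2-1$ makes $f'$ $L$-Lipschitz. A step size condition is thus needed under that stronger notion of smoothness too.

### 4.2. Filtering Before the Update

Instead of clipping, the FC may test the messages before using them, as in [2]. The same argument applies. We take $v\le2M$, which excludes no objective because (2) always holds with $v=2M$.

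**Proposition 4.3.** *Delete Step 2, and perform Step 3 last, with $g_{t+1}$ in place of $g_t$. If $v\le2M$, then Theorem 4.1 and its corollary still hold.*

*Proof.* Lemma 3.1 did not use Step 2. The bias is now $b_t=\bar\nabla_t(g_{t+1})-\bar\nabla_t(g)$, which depends on $\nabla_{0,t}$. Let $p_t$ be the set of nodes in $g_t$ that pass the distance test of iteration $t$, and put $b_t'=\bar\nabla_t(p_t)-\bar\nabla_t(g)$. This vector is determined before $\nabla_{0,t}$ is drawn, so (7) holds with

$$W=2\Big|\sum_t\langle\nabla_{0,t},b_t'\rangle\Big|+2M\sum_t\|b_t-b_t'\|+\frac{3\theta}2\sum_t\|b_t\|^2.$$

As before, we may assume $\alpha w\ge1$. Messages that pass the distance test differ by at most $8v\le16M$.

On $\mathcal E$, put $p_T=g$ and $\rho_t=1-|p_{t+1}|/|p_t|$. Then $p_t\supseteq g_{t+1}\supseteq p_{t+1}$ and $\sum_t\rho_t\le\beta$. Identity (8) for the sets $p_t$, together with (4), gives

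$$\Big|\sum_t\langle\nabla_{0,t},b_t'\rangle\Big|\le\beta(4\mathfrak T+16M^2),\qquad\|b_t-b_t'\|\le16M\rho_t,\qquad\|b_t\|\le8\alpha v.$$

Off $\mathcal E$, each of $b_t$, $b_t'$ and $b_t-b_t'$ has norm at most $8v$, so $W\le(64M^2+96\theta v^2)T$. Therefore

$$\mathbb EW\le\beta(8\mathfrak T+67M^2)+\theta v^2T\,(4/w+96\alpha^2).$$

For $T\ge2$, we have $8\mathfrak T\ge32M^2\sqrt{\log100}>67M^2$. For $T=1$, the term $8\mathfrak T$ can be omitted because all previous scores are zero, and $67M^2<16\mathfrak T$. In both cases the first term is at most $16\beta\mathfrak T$, and (7) gives (5). □

## 5. CONCLUSION

We proved the convergence bound of [1] with its stated constants, after correcting the two defects that make the printed statement false. Measured against the FC's gradients, the accumulated Byzantine bias is at most the spread of the scores times the sum of the fractions of nodes removed. This estimate holds for any nested sequence of active sets containing the normal nodes, so it may be useful for other filters that remove nodes permanently.
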